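# Direct proofs of global error bounds for convex-along-rays functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bornayoun and Mohebi proved that a lower semi-continuous convex-along-rays function on a cone, with a non-empty solution set, has a Lipschitz global error bound if its restrictions to rays have error bounds whose normalized constants are bounded. We derive this theorem from one inclusion of sets, without convexity or semi-continuity. We obtain the accompanying test for the ray constants from the subgradient inequality. We also reprove their two existence theorems for functions that are, on all of $\mathbb R^n$, suprema of finite minima of affine functions with slopes bounded away from zero. For non-negative slopes, one step along the diagonal gives the best possible constant. For finite families satisfying their pseudo-convexity condition, a nearest-point argument shows that both of their normal cone hypotheses can be dropped.

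**Keywords:** convex-along-rays function, global error bound, abstract convexity

**2020 MSC:** 49J52, 26B25, 90C26

## 1 Introduction

A Lipschitz global error bound for the inequality $f(x)\le0$ estimates the distance from $x$ to the solution set by a fixed multiple of $\max\{f(x),0\}$. The subject began with Hoffman's theorem on linear systems [6]. See [3] for convex systems, [1, 9, 12] for lower semi-continuous (l.s.c.) functions, and [4] for piecewise affine functions.

Convex-along-rays (CAR) functions were treated by Bornayoun and Mohebi [2]. We take their main theorem to be the existence criterion announced first in their abstract, [2, Theorem 3.3], which passes from error bounds on rays to a global one. They apply it together with a subdifferential test, and they give two further existence theorems through abstract convexity. We prove all four results directly.

| Result in [2] | Ingredients of the proof in [2] | Proof given here |
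|---|---|---|
| Theorem 3.3 (main) | Classification of the solution sets on a ray, an exact distance formula, and decompositions of the solution set and its complement | One inclusion (Theorem 3.1) |
| Theorem 3.2 | The Ng–Zheng characterization [9], directional derivatives, and a separate boundary case | The subgradient inequality (Theorem 3.2) |
| Theorem 4.4 | A formula for Hoffman constants and linear regularity of downward sets | One explicit feasible point (Theorem 4.1) |
| Theorem 4.6 | Clarke, Dini and Fréchet cones and the Ng–Zang theorem [8] | A nearest point and Farkas' lemma (Theorem 4.2) |

We know of no proofs of the three existence theorems other than those in [2]. The original proof of the main theorem is already short, and we keep its idea of comparing distances along a ray. The gain there is that its supporting lemma and decompositions become unnecessary. For the other three results we replace the argument.

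Section 2 fixes the notation. Section 3 proves the main theorem and the subdifferential test. Section 4 treats abstract convex functions whose representation holds on the whole space, and shows that a representation on a cone alone is not enough.

## 2 Preliminaries

The norm on $\mathbb R^n$ is Euclidean, and $d_C(x)=\inf_{y\in C}\|x-y\|$, with $d_\emptyset=+\infty$. Throughout, $Q\subseteq\mathbb R^n$ is a cone, so that $tQ\subseteq Q$ for $t\ge0$, and $f:Q\to(-\infty,+\infty]$. We write $f_+=\max\{f,0\}$ and
$$S=\{x\in Q:f(x)\le0\}.$$
As in [2], **we always assume that $S\neq\emptyset$**.

**Definition 2.1.** For $x\in Q$, put $f_x(t)=f(tx)$ for $t\ge0$, and $S_x=\{t\ge0:f_x(t)\le0\}$. The function $f$ is *CAR* if every $f_x$ is convex.

**Definition 2.2.** The function $f$ has a *global error bound with constant* $\mu>0$ if $d_S\le\mu f_+$ on $Q$. Likewise, $f_x$ has one with constant $\mu_x>0$ if $d_{S_x}\le\mu_x(f_x)_+$ on $\mathbb R_+$.

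**Definition 2.3.** Let $g:\mathbb R_+\to(-\infty,+\infty]$ be convex. If $g(t)$ is finite, $\partial g(t)$ is the set of $\xi\in\mathbb R$ such that
$$g(s)\ge g(t)+\xi(s-t)\qquad\text{for all }s\ge0.$$
Otherwise $\partial g(t)=\emptyset$.

**Definition 2.4.** The *contingent cone* $K_C(p)$ at $p\in C$ consists of the limits of sequences $v_k$ such that $p+t_kv_k\in C$ for some $t_k\downarrow0$. The set $C$ is *pseudo-convex at* $p$ if $C-p\subseteq K_C(p)$.

We use two textbook facts, the first only in Theorem 3.2 and the second only in Theorem 4.2.

**(F1)** A convex function $g$ as above has a subgradient at every interior point of an interval on which it is finite [10, Theorem 23.4].

**(F2)** (Farkas and Carathéodory; see [11, Chapter 7].) Let $z,u_1,\dots,u_m\in\mathbb R^n$. Suppose that $\langle z,v\rangle\le0$ whenever $\langle u_j,v\rangle\le0$ for all $j$. Then $z$ is a non-negative combination of linearly independent vectors chosen among the $u_j$.

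## 3 Error bounds from restrictions to rays

We begin with the main theorem. The version in [2] assumes that $f$ is proper, l.s.c. and CAR, that every $f_x$ has a global error bound with constant $\mu_x$, and that $\sup_i\sup_{x\in B_i}\|x\|\mu_x<\infty$ for a partition $\{B_i\}$ of $Q\setminus S$. This double supremum equals the supremum over $Q\setminus S$. Hence the following statement contains [2, Theorem 3.3], with the same constant.

**Theorem 3.1.** *Let $\mu>0$. Suppose that, for every $x\in Q\setminus S$, the function $f_x$ has a global error bound with a constant $\mu_x$ satisfying $\|x\|\mu_x\le\mu$. Then $f$ has a global error bound with constant $\mu$.*

**Proof.** Only points with $0<f(x)<\infty$ need attention. For these, $d_{S_x}(1)\le\mu_xf(x)<\infty$, so $S_x\ne\emptyset$. Since $\{tx:t\in S_x\}\subseteq S$,
$$d_S(x)\le\inf_{t\in S_x}\|x-tx\|=\|x\|\,d_{S_x}(1)\le\|x\|\mu_xf(x)\le\mu f(x).\qquad\square$$

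Convexity enters when the constants $\mu_x$ have to be found. The next result is the test of [2, Theorem 3.2] with its exact constant. For l.s.c. convex functions this equivalence is known even in Banach spaces [1, 9, 12]. On a half-line it has an elementary proof.

**Theorem 3.2.** *Let $x\in Q$ be such that $f_x$ is convex and $S_x\ne\emptyset$. For $\beta>0$, the following are equivalent.*

*(i) $f_x$ has a global error bound with constant $1/\beta$.*

*(ii) $|\xi|\ge\beta$ for all $t\in\mathbb R_+\setminus S_x$ and all $\xi\in\partial f_x(t)$.*

**Proof.** Write $g=f_x$.

(i)⇒(ii). Let $t\notin S_x$ and $\xi\in\partial g(t)$. For every $s\in S_x$,
$$0<g(t)\le g(t)-g(s)\le|\xi|\,|t-s|.$$
Taking the infimum over $s$ gives $g(t)\le|\xi|\,d_{S_x}(t)\le|\xi|\,g(t)/\beta$. Thus $|\xi|\ge\beta$.

(ii)⇒(i). We may assume that $g(t)<\infty$ and $d:=d_{S_x}(t)>0$. Fix $s\in S_x$, and take $u$ strictly between $s$ and $t$ with $|t-u|<d$. Then $g(u)>0$. Since $g$ is finite between $s$ and $t$, (F1) provides $\xi\in\partial g(u)$, and
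$$\xi(u-s)\ge g(u)-g(s)>0.$$
So $\xi$ has the sign of $u-s$, which is also the sign of $t-u$. By (ii),
$$g(t)\ge g(u)+\xi(t-u)\ge\beta|t-u|.$$
Letting $|t-u|\uparrow d$ gives $g(t)\ge\beta d$. $\square$

The following application recovers [2, Example 3.5] without computing $S$ or dividing its complement into cases.

**Example 3.1.** Let $Q=\{x\in\mathbb R^2:0\le x_2\le x_1\text{ or }x_1\le x_2\le0\}$ and $f(x)=x_1^2-x_2^2+x_1$. Then $f_x(t)=at^2+x_1t$ with $a=x_1^2-x_2^2\ge0$, and $0\in S_x$. For $t\notin S_x$,
$$f_x'(t)^2=x_1^2+4af_x(t)\ge x_1^2\ge\|x\|^2/2.$$
Theorem 3.2 gives $\mu_x=\sqrt2/\|x\|$ for $x\neq0$, and Theorem 3.1 gives $\mu=\sqrt2$.

## 4 Error bounds for abstract convex functions

An *elementary function* is a finite minimum $h=\min_ih_i$ of affine *pieces* $h_i(x)=\langle l(i),x\rangle-c_i$. We call the vectors $l(i)$ its *slopes*. The number of pieces is at most $n+2$ in [2], but we need no such limit.

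Extend $f$ by $+\infty$ outside $Q$. A family $U$ of elementary functions *represents* $f$ if
$$f(x)=\sup_{h\in U}h(x)\qquad\text{for all }x\in\mathbb R^n.\tag{4.1}$$
This identity on all of $\mathbb R^n$ is the one that defines the family $U_f$ in [2]. We also take the following hypothesis from there.

**Assumption Λ.** There is $M>0$ such that every slope $l$ of every $h\in U$ satisfies $\|l\|\ge M$.

The next theorem is [2, Theorem 4.4] with an explicit constant. Moving in one direction along which all constraints decrease is a known device for convex systems; see Deng [3]. The diagonal direction is standard in the study of downward sets; see Martínez-Legaz, Rubinov and Singer [7].

**Theorem 4.1.** *Suppose that $U$ represents $f$, that Assumption Λ holds, and that all slopes lie in $\mathbb R^n_+$. Then $f$ has a global error bound with constant $\sqrt n/M$.*

**Proof.** Let $e=(1,\dots,1)$. Every slope $l$ is non-negative, so $\langle l,e\rangle\ge\|l\|\ge M$. Hence every piece satisfies $h_i(x-te)\le h_i(x)-Mt$ for $t\ge0$. Taking minima and then the supremum gives
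$$f(x-te)\le f(x)-Mt.$$
If $0<f(x)<\infty$, choose $t=f(x)/M$. Then $x-te\in S$, and $d_S(x)\le t\|e\|=\sqrt n\,f(x)/M$. $\square$

**Example 4.1.** The constant cannot be lowered for this class of functions. For $f(x)=M\max_ix_i$ on $\mathbb R^n$, we have $S=-\mathbb R^n_+$, $f(e)=M$ and $d_S(e)=\sqrt n$.

We turn to finite families with slopes of arbitrary sign. Put $S_h=\{x:h(x)\le0\}$ and $S_{h_i}=\{x:h_i(x)\le0\}$, so that $S_h=\bigcup_iS_{h_i}$ and $S=\bigcap_hS_h$. Following [2], let
$$A_h=\{p\in\partial S\cap\partial S_h:\ h_i(p)>0\text{ for some }i\},\qquad A=\bigcup_{h\in U}A_h.$$

The next result is [2, Theorem 4.6] without its hypotheses (i) and (iii), which ask for a sum rule for normal cones and for uniformly bounded decompositions of normals. The last paragraph of the proof is the classical argument for Hoffman's bound; compare [5, 6]. Other criteria for piecewise affine functions are given by Dolgopolik [4].

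**Theorem 4.2.** *Suppose that a finite family $U$ represents $f$, that Assumption Λ holds, and that every $S_h$ is pseudo-convex at every point of $A$. Then $f$ has a global error bound.*

**Proof.** There are finitely many normalized slopes $l/\|l\|$. Hence there is $C>0$ such that
$$\sum_j|\lambda_j|\le C\,\Big\|\sum_j\lambda_ju_j\Big\|\tag{4.2}$$
for all real $\lambda_j$ and all linearly independent normalized slopes $u_j$.

The function $f$ is continuous, so $S$ is closed. Let $x\notin S$, let $p$ be a point of $S$ nearest to $x$, and put $z=x-p$ and $V=\{h\in U:p\in\partial S_h\}$. Note that $p\in\partial S$.

Fix $h\in V$. Then $h(p)=0$, and we claim that
$$S_h=\bigcup_{i:\,h_i(p)=0}S_{h_i}.\tag{4.3}$$
If $p\notin A_h$, all pieces vanish at $p$, and (4.3) is immediate. If $p\in A_h$, denote the right side by $D$. The remaining pieces are positive near $p$, so $S_h$ and $D$ agree near $p$. Since $D-p$ is a closed cone, $K_{S_h}(p)=D-p$. Pseudo-convexity now gives $S_h\subseteq D$, which proves (4.3).

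Among the half-spaces in (4.3), choose one nearest to $x$. Write it as $\{y:\langle u_h,y-p\rangle\le0\}$, where $u_h$ is a normalized slope. Then
$$\langle u_h,z\rangle\le d_{S_h}(x)=\min_i\frac{(h_i(x))_+}{\|l(i)\|}\le\frac{f(x)}M,\tag{4.4}$$
where the minimum runs over all pieces of $h$.

Suppose that $\langle u_h,v\rangle\le0$ for all $h\in V$. Since $p$ is interior to $S_h$ for $h\notin V$, we have $p+tv\in S$ for small $t>0$. Thus $\|z-tv\|\ge\|z\|$ for these $t$, which forces $\langle z,v\rangle\le0$. By (F2), $z=\sum_{h\in W}\lambda_hu_h$ for some $W\subseteq V$, with $\lambda_h\ge0$ and the $u_h$, $h\in W$, linearly independent. By (4.4) and (4.2),
$$\|z\|^2=\sum_{h\in W}\lambda_h\langle u_h,z\rangle\le C\|z\|\,\frac{f(x)}M.$$
Therefore $d_S(x)=\|z\|\le(C/M)f(x)$. $\square$

The pseudo-convexity hypothesis cannot be deleted as well.

**Example 4.2.** The function of [4, Example 3] can be written as
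$$f(x)=|x_1|+\min\{|x_2|,1\}=\max_{\sigma,\tau\in\{-1,1\}}\min\{\sigma x_1+\tau x_2,\ \sigma x_1+1\}.$$
Assumption Λ holds with $M=1$, and $S=\{0\}$. Since $f(0,k)=1$ and $d_S(0,k)=k$ for $k\ge1$, there is no global error bound.

Although [2] defines $U_f$ by (4.1), its proof of Theorem 4.4 writes the representation only on $Q$ and takes the sets $S_h$ inside $Q$. Our proof of Theorem 4.1 also works under that weaker reading whenever $Q-te\subseteq Q$ for all $t\ge0$. For an arbitrary cone, the weaker reading makes both [2, Theorem 4.4] and [2, Theorem 4.6] false, as the last example shows.

**Example 4.3.** On the closed convex cone $Q=\{x\in\mathbb R^3:x_1,x_3\ge0,\ x_2^2\le x_1x_3\}$, let $f(x)=x_3$. On $Q$, this is a single piece with the non-negative unit slope $(0,0,1)$. Under the weaker reading, conditions (i)–(iii) of [2, Theorem 4.6] hold trivially, because the family has one member and $A=\emptyset$. However, $S=\mathbb R_+(1,0,0)$, and for $t>0$ the point $x=(1,t,t^2)\in Q$ has $d_S(x)=t$ and $f(x)=t^2$. Letting $t\downarrow0$ rules out a global error bound.
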